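# What Is Knowing Nature Worth to a Teacher?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In Nurture-then-Nature teaching, a teacher gives a learner at most $B$ examples, after which the learner receives an i.i.d. sample from a distribution $P$. Prior work treats the instance-aware teacher, who knows $P$, separately from the instance-agnostic teacher, who does not. We ask whether the second can replace the first, and show that it can on every finite class, at a price independent of the class. Suppose that for each $P$ some $B$ examples let $(k/\epsilon)\log(2/\epsilon)$ i.i.d. points achieve error $\epsilon$. Then one set of $(2B)^{O(k)}$ examples, chosen without knowing $P$, leaves a version space of VC dimension $O(k^2\log 2B)$. Both bounds are optimal, and the result extends to every learning rate. No such replacement exists for a teacher who acts after Nature. The proof rests on a theorem of fractional Helly type that needs no bound on the VC dimension.

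## 1 INTRODUCTION

Machine teaching studies how to choose examples that lead a learner to a target concept (Goldman & Kearns, 1995). *Optimal Dataset Design for Nurture-then-Nature Teaching* (Anonymous, n.d.) introduced a two-phase version of the problem, abbreviated NtN. A teacher with a limited budget acts first, and the learner then continues on i.i.d. data. That paper considers two teachers. The instance-agnostic one tries to lower the VC dimension of the version space. The instance-aware one tailors its examples to the data distribution. The paper remarks that the second may need far fewer examples, but proves no relation between the two.

For example, suppose that every hospital can design a short course, adapted to its own patients, after which trainees learn quickly on the job. The courses may have no lesson in common, and there may be arbitrarily many hospitals. It is not clear that any national course of bounded length prepares trainees for all of them. This leads to our question:

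*If every environment has a small teaching set, is there one small teaching set for all environments?*

We answer it for version space learners and make the following contributions.

1. **Knowledge of $P$ can be exchanged for budget.** Any instance-aware guarantee that holds uniformly over $P$ yields a single teaching set of bounded size whose version space has bounded VC dimension. The bounds do not depend on the domain, the number of hypotheses, or the VC dimension of the class.

2. **We find the price of the exchange.** At the usual rate $(k/\epsilon)\log(2/\epsilon)$, the agnostic teacher needs $(2B)^{\Theta(k)}$ examples in the worst case and is left with dimension $\Theta(k^2\log 2B)$. Thus one informed example can be worth exponentially many uninformed ones, and never more.

3. **The order of the phases is essential.** One example chosen after the i.i.d. sample can achieve what no bounded number of examples chosen before it can, even with knowledge of $P$.

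## 2 RELATED WORKS

Kobayashi & Shinohara (2009) study teaching under a budget, without a second phase. Devidze et al. (2020) study teachers with imperfect knowledge of the learner or the task. Ma et al. (2018) let a teacher select a subset of an i.i.d. sample after seeing it. The closest work is the NtN paper, from which we take the model and both teachers. To our knowledge, their powers have not been compared before.

The value of knowing $P$ has been studied for learners (Benedek & Itai, 1991; Ben-David et al., 2008; Golovnev et al., 2019). There, a sample bound that is uniform over $P$ and the target immediately bounds the VC dimension, since $P$ may be uniform on a shattered set. This argument fails for teachers. One example outside the shattered set may eliminate every hypothesis that shatters it.

Our proof follows the outline of Alon & Kleitman (1992), made abstract by Alon et al. (2002): it combines a fractional Helly theorem, duality and weak nets. Matoušek (2004) proves a fractional Helly theorem under bounded VC dimension, and Holmsen & Lee (2021) under bounded Radon number. We assume neither, and our classes can have arbitrarily large VC dimension. The main work is to derive a Helly-type property from the existence of the teacher alone. The logarithmic maximization we use for this is the one behind the entropy splitting theorem of Csiszár et al. (1990).

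## 3 PROBLEM FORMULATION

### 3.1 THE LEARNER AND THE ENVIRONMENT

Let $\mathcal X$ be finite, let $\mathcal H\subseteq\{0,1\}^{\mathcal X}$, and fix a target $h^*\in\mathcal H$ that labels all examples. We identify each hypothesis with the set of points on which it disagrees with $h^*$. This preserves VC dimension. The target becomes $\emptyset$, the risk of $h$ under a distribution $P$ on $\mathcal X$ becomes $P(h)$, and the version space of a dataset $D$ is
$$\mathcal V(D)=\{h\in\mathcal H: h\cap D=\emptyset\}.$$
We say that $D$ *misses* the members of $\mathcal V(D)$ and *hits* the others. As in the NtN paper, a version space learner is judged by its worst surviving hypothesis. We call $D$ an *$\epsilon$-net* for $P$ if $P(h)<\epsilon$ for all $h\in\mathcal V(D)$.

**Definition 1** (Success). *A teaching set $T$ succeeds at $(P,\epsilon,n)$ if $T\cup S$ is an $\epsilon$-net for $P$ with probability at least $1/2$ over $S\sim P^n$.*

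### 3.2 THE TEACHER

Throughout, $B\ge1$ is an integer and $\log$ has base 2. A *rate* is a nondecreasing function $\lambda:[1,\infty)\to\mathbb R$ with $\lambda(u)\ge\log 2u$.

**Definition 2** (Instance-aware teachability). *The class is $(B,\lambda)$-teachable if, for every $P$ and every $u\ge1$, some set $T(P,u)$ of at most $B$ points succeeds at $(P,1/u,\lfloor u\lambda(u)\rfloor)$.*

**Remark 1.** Every sample bound that is uniform over $P$ is dominated by one of this form. The usual PAC bound corresponds to $\lambda(u)=k\log 2u$. Guarantees in expectation are also covered, since expected risk at most $\epsilon/2$ implies success by Markov's inequality.

## 4 FROM INSTANCE AWARE TO INSTANCE AGNOSTIC TEACHING

### 4.1 ONE TEACHING SET FOR ALL ENVIRONMENTS

Let $b$ be the least power of two with $b\ge B(\log b+7)$, and put
$$v=64b=O(B\log 2B),\qquad t=\lceil e^{70\lambda(v)}\rceil. \tag{1}$$
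These numbers depend only on $B$ and $\lambda$.

**Theorem 1.** *Let $\mathcal H$ be $(B,\lambda)$-teachable, let $0<\epsilon\le1$, and put $K=t^4\lambda(t^2/\epsilon)^2/\epsilon$. There is a set $T$ with $|T|\le B+K\lambda(K)$ that succeeds at*
$$\big(P,\ \epsilon,\ \lfloor 2\lambda(t/\epsilon)/\epsilon\rfloor\big)\qquad\text{for every }P.$$
*The set obtained for $\epsilon=1/2$ satisfies $\mathrm{VC}(\mathcal V(T))<8\lambda(2t)$.*

In VC dimension at most $d$, where $d\ge1$, an i.i.d. sample of size $O((d/\epsilon)\log(2/\epsilon))$ is an $\epsilon$-net with probability at least $1/2$ (Haussler & Welzl, 1987; Blumer et al., 1989). So any uniform instance-aware rate, however slow, gives the usual PAC rate with one teaching set of bounded size.

For $\lambda(u)=k\log 2u$ we have $t=(2B)^{O(k)}$, and substitution gives the following.

**Corollary 2.** *Let $\mathcal H$ be $(B,k\log 2u)$-teachable, with $k\ge1$.*

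1. *One set of $(2B)^{O(k)}$ examples leaves VC dimension $O(k^2\log 2B)$. For all $P$ and $\epsilon$, it succeeds with $O(k^2\log(2B)\,\epsilon^{-1}\log(2/\epsilon))$ i.i.d. points.*
2. *For each $\epsilon\le1/t$, one set of $(2B)^{O(k)}\epsilon^{-1}\log^3(2/\epsilon)$ examples succeeds for all $P$ with at most $(4k/\epsilon)\log(2/\epsilon)$ i.i.d. points.*

### 4.2 A HELLY-TYPE THEOREM FOR TEACHABLE CLASSES

Suppose that no small teaching set works for all $P$. Duality then produces many hard environments such that no single point helps with more than a tiny fraction of them. Nature would like to mix $t$ of these environments. The difficulty is that every choice of $t$ might have its own point that helps with all $t$ at once. The next theorem rules this out.

Call a distribution $\pi$ on $\mathcal H$ *$K$-spread* if $\Pr_{h\sim\pi}[x\in h]\le1/K$ for every point $x$.

**Theorem 3.** *Let $\mathcal H$ be $(B,\lambda)$-teachable and put $K_0=t^4\lambda(t^2)^2$. If $\pi$ is $K_0$-spread and $h_1,\dots,h_t$ are i.i.d. from $\pi$, then*
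$$\mathbb E\ \min_{|T|\le B}\ \frac1t\,\big|\{j:h_j\in\mathcal V(T)\}\big|>\frac1{10}.$$

In other words, if $B$ points can on average hit nine tenths of a random $t$-tuple of hypotheses, then one point hits a $1/K_0$ fraction of all of them.

The idea is to let Nature sample the teacher's own examples. Given points that hit random collections of $m$ hypotheses, Nature builds from them an environment in which the teacher must hit most of $16m$ hypotheses. Iterating would eventually contradict spreadness. However, each round loses some hypotheses, and the number of rounds needed grows with $|\mathcal H|$. We therefore start from an extremal configuration and show that a bounded number of rounds improves it. The proofs are in Appendices A.1–A.3.

## 5 LOWER BOUNDS

### 5.1 THE BUDGET AND THE REMAINING DIMENSION

Theorem 1 has a budget exponential in $\lambda$, and its bound on the dimension applies $\lambda$ twice. Both features are necessary.

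**Theorem 4.** *Let $\lambda$ be a rate with $\lambda(u)\ge40\log 2u$, and put $r=\lfloor2^{\lambda(\max\{1,B/4\})/20}\rfloor$.*

1. *For every $d$, there is a $(B,\lambda)$-teachable class in which every $T$ with $|T|<Br$ leaves VC dimension at least $d$.*
2. *For every $B'$, there is a $(B,\lambda)$-teachable class in which every $T$ with $|T|\le B'$ leaves VC dimension at least $\lfloor\lambda(r/2)/20\rfloor$.*

**Remark 2.** For $\lambda(u)=k\log 2u$ with $k\ge40$, part 1 shows that $(2B)^{\Omega(k)}$ examples are needed to obtain any bound on the dimension. Part 2 shows that no class-independent budget improves on dimension $\Omega(k^2\log 2B)$. Hence the budget and the dimension in Corollary 2(1) are both optimal. For sample size $80/\epsilon^2$, both quantities lie between $2^{\Omega(B)}$ and $2^{O(B\log 2B)}$.

### 5.2 NATURE-THEN-NURTURE

Theorem 1 relies on the teacher committing before the sample is drawn. It has no analogue when the phases are reversed.

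**Theorem 5.** *For every $B$ and every rate $\lambda$, there is a finite class that is not $(B,\lambda)$-teachable but has the following property. For all $P$ and $u\ge1$, with probability at least $1/2$, a sample of $\lfloor40u\log 2u\rfloor$ points can be completed to a $1/u$-net by adding one example.*

The proofs are in Appendix A.4.

## 6 LIMITATIONS & CONCLUSION

On finite classes, instance-aware and instance-agnostic NtN teaching are equivalent up to a change of parameters, which we determined at the usual PAC rate. The comparison concerns guarantees over all $P$. On a particular $P$, the aware teacher may do much better. We have not optimized constants or given an efficient algorithm.

Finiteness cannot be dropped. Take disjoint blocks $X_i$ of size $i$, for $i\ge1$, and hypotheses $\sigma\cup\bigcup_{j>i}X_j$ with $\sigma\subseteq X_i$, together with $\emptyset$. Given $P$, one point of a sufficiently late block is an $\epsilon$-net. Yet every finite teaching set leaves infinite VC dimension.

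Two questions remain. Can the budget in Corollary 2(2) be made independent of $\epsilon$? Can the logarithmic factor in $v$ be removed, which would tighten the bounds for slow rates?

## REFERENCES

N. Alon, G. Kalai, J. Matoušek and R. Meshulam. Transversal numbers for hypergraphs arising in geometry. *Advances in Applied Mathematics*, 2002.

N. Alon and D. Kleitman. Piercing convex sets and the Hadwiger–Debrunner $(p,q)$-problem. *Advances in Mathematics*, 1992.

Anonymous. Optimal dataset design for Nurture-then-Nature teaching. Manuscript, n.d.

S. Ben-David, T. Lu and D. Pál. Does unlabeled data provably help? *COLT*, 2008.

G. Benedek and A. Itai. Learnability with respect to fixed distributions. *Theoretical Computer Science*, 1991.

A. Blumer, A. Ehrenfeucht, D. Haussler and M. Warmuth. Learnability and the Vapnik–Chervonenkis dimension. *Journal of the ACM*, 1989.

I. Csiszár, J. Körner, L. Lovász, K. Marton and G. Simonyi. Entropy splitting for antiblocking corners and perfect graphs. *Combinatorica*, 1990.

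R. Devidze, F. Mansouri, L. Haug, Y. Chen and A. Singla. Understanding the power and limitations of teaching with imperfect knowledge. arXiv:2003.09712, 2020.

S. Goldman and M. Kearns. On the complexity of teaching. *Journal of Computer and System Sciences*, 1995.

A. Golovnev, D. Pál and B. Szörényi. The information-theoretic value of unlabeled data in semi-supervised learning. *ICML*, 2019.

D. Haussler and E. Welzl. $\epsilon$-nets and simplex range queries. *Discrete & Computational Geometry*, 1987.

W. Hoeffding. A class of statistics with asymptotically normal distribution. *Annals of Mathematical Statistics*, 1948.

A. Holmsen and D. Lee. Radon numbers and fractional Helly theorems. *Israel Journal of Mathematics*, 2021.

H. Kobayashi and A. Shinohara. Complexity of teaching by a restricted number of examples. *COLT*, 2009.

Y. Ma, R. Nowak, P. Rigollet, X. Zhang and X. Zhu. Teacher improves learning by selecting a training subset. arXiv:1802.08946, 2018.

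J. Matoušek. Bounded VC-dimension implies a fractional Helly theorem. *Discrete & Computational Geometry*, 2004.

## A PROOFS

In A.1–A.3, the class is $(B,\lambda)$-teachable and a choice of the sets $T(P,u)$ is fixed.

### A.1 WHAT THE TEACHER IS FORCED TO HIT

**Definition 3** (Thin random set). *A random set $A\subseteq[m]$ is thin if the events $\{i\in A\}$ have probability at most $1/2$ and are pairwise nonpositively correlated.*

For such $A$ and weights $a_i\ge0$,
$$\mathbb E\sum_{i\in A}a_i\le\frac12\sum_i a_i,\qquad \operatorname{Var}\sum_{i\in A}a_i\le\frac14\sum_i a_i^2. \tag{2}$$

Suppose that hypotheses come in groups, and that a random point essentially hits only a thin set of groups. Then Nature cannot eliminate many groups, so the teacher must.

**Lemma 6.** *Let $u\ge1$, and let $(x,A)$ be a random pair with $x\sim P$ and $A\subseteq[m]$ thin. Let $\sigma_1,\dots,\sigma_m$ be measures on $\mathcal H$, each of mass at most 1. Suppose that for all $i$ and all $h\in\operatorname{supp}\sigma_i$,*
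$$\frac1u\le P(h)\le\frac3u,\qquad \Pr[x\in h,\ i\notin A]\le\frac1{64u\lambda(u)}.$$
*Then $T=T(P,u)$ satisfies $\sum_i\sigma_i(\mathcal V(T))\le e^{60\lambda(u)}$.*

*Proof.* Write $\ell=\lambda(u)$ and $n=\lfloor u\ell\rfloor$. Since $\ell\ge\log 2u$, we have $1\le n\le e^{2\ell}$. Draw independent copies $(x_j,A_j)$, $j\le n$, and put
$$Z_j=\sum_i\sigma_i\big(\mathcal V(T\cup\{x_1,\dots,x_j\})\big),\qquad f_j=1-Z_j/Z_{j-1},$$
with $f_j=0$ if $Z_{j-1}=0$. Suppose that $Z_0>e^{60\ell}$.

We have $\mathbb Ef_j\le3/u$. By Markov's inequality, $\sum_jf_j\le24\ell$ with probability at least $7/8$.

Condition on the first $j-1$ draws, and suppose that $Z_{j-1}\ge128n$. Restrict each $\sigma_i$ to the surviving hypotheses and divide by $Z_{j-1}$. Call the result $\bar\sigma_i$, and its mass $a_i$. Then $\sum_i a_i=1$, each $a_i\le1/(128n)$, and
$$f_j\le\sum_{i\in A_j}a_i+\sum_{i\notin A_j}\bar\sigma_i(\{h:x_j\in h\}).$$
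By (2), the first sum has mean at most $1/2$ and variance at most $1/(512n)$. It exceeds $5/8$ with probability at most $1/(8n)$. The second sum has mean at most $1/(64n)$, so it exceeds $1/8$ with probability at most $1/(8n)$.

Hence, with probability at least $5/8$, we have both $\sum_jf_j\le24\ell$ and $f_j\le3/4$ whenever $Z_{j-1}\ge128n$. Since $1-f\ge e^{-2f}$ on $[0,3/4]$, induction on $j$ gives, on this event,
$$Z_j\ge Z_0e^{-2(f_1+\dots+f_j)}\ge e^{12\ell}\ge128n\qquad(j\le n).$$
So a hypothesis of risk at least $1/u$ survives with probability at least $5/8$. This contradicts the success of $T$. $\square$

### A.2 THE HELLY-TYPE THEOREM (THEOREM 3)

In addition to (1), set
$$s=\log 2v,\quad \ell_0=\lambda(v),\quad \ell_1=\lambda(t^2),\quad L=e^{70\ell_1},\quad q=\lceil70\ell_1\rceil,\quad M=16^qt,$$
$$\delta=\frac1{128t^2\ell_1},\qquad \eta=\frac1{K_0\delta}=\frac{128}{t^2\ell_1}.$$
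Then $11\le s\le\ell_0\le\ell_1$, $Bs\le b$, $8v\le\min\{t,L\}$, $t\ge e^{770}$ and $M\ge Lt$. Moreover,
$$t\eta,\qquad q\eta,\qquad se^{60\ell_0}/t,\qquad e^{60\ell_1}/L\qquad\text{are all at most }1/100. \tag{3}$$

Let $\pi$ be $K_0$-spread, with support $\mathcal H_0$. We first construct the extremal configuration.

**Definition 4** (Scattered tuple). *A tuple $(F_1,\dots,F_M)$ of subsets of $\mathcal H_0$ is scattered if there are a scale $u\in[1,v]$ and a random pair $(x,A)$, with $A\subseteq[M]$ thin, such that for all $i$ and $h\in F_i$,*
$$1/u\le\Pr[x\in h]<2/u,\qquad \Pr[x\in h,\ i\notin A]\le\delta.$$
*The merge of $w_1,\dots,w_M\in[0,1]^{\mathcal H_0}$ along this tuple is the vector $\frac1L\sum_iw_i\mathbf 1_{F_i}$. Products of vectors are pointwise.*

**Lemma 7.** *There is a compact set $W\subseteq[0,1]^{\mathcal H_0}$ that contains the unit vectors and is stable under merges, and in which every element is a unit vector or a merge of elements of $W$.*

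*Proof.* Fix a scattered tuple and a hypothesis $h$, and let $I=\{i:h\in F_i\}$ be nonempty. By (2) and Chebyshev's inequality,
$$\Pr\big[|A\cap I|>3|I|/4\big]\le4/|I|.$$
By Markov's inequality,
$$\Pr\big[x\in h,\ |I\setminus A|\ge|I|/4\big]\le4\delta\le1/(2v).$$
Thus $1/v\le\Pr[x\in h]\le4/|I|+1/(2v)$, which gives $|I|\le8v\le L$. So the cube $[0,1]^{\mathcal H_0}$ is stable under merges.

Let $W$ be the intersection of all closed, stable subsets of the cube that contain the unit vectors. Let $W'\subseteq W$ consist of the unit vectors and all merges of elements of $W$. There are finitely many scattered tuples, and merging is continuous, so $W'$ is compact. It is also stable. Hence $W'=W$. $\square$

**Lemma 8.** *There are a positive vector $\mu$ on $\mathcal H_0$ and a random $w\in W$, with finite support $\Omega$, such that:*

1. *$\langle w',\mu\rangle\le1$ for every $w'\in W$;*
2. *$\rho=w\mu$ is always a probability distribution, and $\mathbb E\rho=\pi$.*

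*Proof.* Let $w^*$ maximize $\sum_h\pi(h)\ln w^*(h)$ over the convex hull of $W$. This hull is compact and contains a positive vector, so $w^*$ exists and is positive. Put $\mu=\pi/w^*$. The derivative of the objective in the direction $w'-w^*$ is $\langle w',\mu\rangle-1$, which proves part 1.

Write $w^*=\mathbb Ew$ as a finite convex combination of elements of $W$. Then $\mathbb E[w\mu]=\pi$ and $\mathbb E\langle w,\mu\rangle=1$. By part 1, $\langle w,\mu\rangle=1$ always. $\square$

Below, $w^1,w^2,\dots$ are i.i.d. copies of $w$, and $\rho^j=w^j\mu$. Given these copies, we draw $h^j\sim\rho^j$ independently. The pairs $(w^j,h^j)$ are i.i.d., and each $h^j$ has law $\pi$.

*Proof of Theorem 3.* Suppose that the expectation in the theorem is at most $1/10$. We construct a vector in $W$ that violates Lemma 8(1).

**Step 1: hitting most of $t$ random distributions.** We claim that
$$\mathbb E\min_{|T|\le2B}\frac1t\sum_{j=1}^t\rho^j(\mathcal V(T))\le\frac18. \tag{4}$$

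Choose $B$ points that miss as few of $h^1,\dots,h^t$ as possible. If $w^j$ is a unit vector, then $\rho^j$ is the point mass at $h^j$. So these indices contribute at most $1/10$ to (4).

Let $J$ be the set of remaining indices, and assume it is nonempty. Fix in advance a representation as a merge, with its scale and random pair, for every element of $\Omega$ that is not a unit vector. For $j\in J$, denote the scale by $u_j$, the pair by $(x^j,A^j)$, and the law of $x^j$ by $P_j$. Put
$$u=\sum_{j\in J}u_j\le t^2,\qquad P=\sum_{j\in J}\frac{u_j}uP_j.$$
The other $B$ points are $T(P,u)$.

Let $Q_j=\sum_{j'\in J\setminus\{j\}}P_{j'}$, and call $h$ *quiet for $j$* if $Q_j(h)\le\delta$. The measure $Q_j$ has mass at most $t$ and is independent of $(w^j,h^j)$. Spreadness gives $\mathbb EQ_j(h^j)\le t/K_0$. So hypotheses that are not quiet contribute at most $t\eta$ to (4).

Now fix $w^1,\dots,w^t$ and $j\in J$, and write $w^j=\frac1L\sum_iw_i\mathbf 1_{F_i}$. Draw all the pairs $(x^{j'},A^{j'})$ independently. Independently choose $j'$ with probability $u_{j'}/u$, and set $(x,A)=(x^{j'},A^j)$. Then $x\sim P$ and $A$ is thin. Every quiet $h\in F_i$ satisfies
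$$\frac1u\le P(h)\le\frac2u+\delta\le\frac3u,\qquad \Pr[x\in h,\ i\notin A]\le2\delta\le\frac1{64u\lambda(u)}.$$
Let $\sigma_i$ be $w_i\mu$ restricted to the quiet members of $F_i$. Its mass is at most 1 by Lemma 8(1). By Lemma 6, the quiet hypotheses missed by $T(P,u)$ have $\rho^j$-mass at most $e^{60\ell_1}/L$.

By (3), the three contributions total at most $0.12$. This proves (4).

**Step 2: letting Nature sample the teaching sets.** A *rule of order $m$* is a symmetric function $T_m:\Omega^m\to\mathcal X^b$. It *serves* a pair $(w,h)$ if
$$\Pr\big[T_m(w,w^2,\dots,w^m)\text{ hits }h\big]\ge1/2.$$
Let $\beta_m$ be the probability that $(w^1,h^1)$ is not served. Define $T_t$ by choosing a minimizer in (4) for each multiset and padding it to $b$ points. By symmetry, it misses $h^1$ with probability at most $1/8$. Hence $\beta_t\le1/4$.

Given a rule $T_m$, consider the following experiment. Draw $\mathbf w=(w^1,\dots,w^{16m})$. Let $A$ be a uniform $m$-element subset of $[16m]$, which is thin. Let $x$ be a uniform entry of $T_m((w^i)_{i\in A})$, and let $P$ be the law of $x$ given $\mathbf w$. Note that $P$ is a symmetric function of $\mathbf w$.

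Call $h$ *heavy* if $P(h)\ge1/v$. Each heavy $h$ has a unique *level* $u\in\{1,2,4,\dots,v\}$ with $1/u\le P(h)<2/u$, and there are $s$ levels. Call $h$ *clean for $i$* if $\Pr[x\in h,\ i\notin A\mid\mathbf w]\le\delta$.

Given any value of $A$ that omits 1, the point $x$ is independent of $h^1$. Thus $\Pr[x\in h^1,\ 1\notin A]\le1/K_0$, and
$$\Pr[h^1\text{ is not clean for }1]\le\eta. \tag{5}$$

We also claim that, for every served pair $(w,h)$,
$$\Pr\big[h^1\text{ is heavy}\ \big|\ (w^1,h^1)=(w,h)\big]\ge3/4. \tag{6}$$
We use the following bound of Hoeffding (1948). If a symmetric function $\phi$ of $p$ arguments is averaged over all $p$-element subsets of $p'$ i.i.d. variables, the average has variance at most $(p/p')\operatorname{Var}\phi$.

Among the sets $A$ containing 1, let $g$ be the fraction for which the rule hits $h$. Under the conditioning in (6), $g$ is such an average, with $p=m-1$, $p'=16m-1$ and $\phi\in\{0,1\}$. Its mean is at least $1/2$ and its variance is at most $1/64$. So $g\ge1/4$ with probability at least $3/4$. In that case $P(h)\ge g/(16b)\ge1/v$, which proves (6).

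**Step 3: increasing the order.** Define $T_{16m}(\mathbf w)$ as the union of $T(P,u)$ over the $s$ levels, padded to $b\ge Bs$ points. This is a rule of order $16m$.

At each level, apply Lemma 6 with $\sigma_i$ equal to $\rho^i$ restricted to the hypotheses of that level that are clean for $i$. Summing over levels gives
$$\sum_i\rho^i\big(\{h:\ h\text{ is heavy, clean for }i,\text{ and missed by }T_{16m}(\mathbf w)\}\big)\le se^{60\ell_0}.$$
By symmetry and (5), $h^1$ is heavy and missed with probability at most $\eta+se^{60\ell_0}/(16m)$.

If a pair is served by $T_m$ but not by $T_{16m}$, then by (6) the conditional probability of being heavy and missed exceeds $1/4$. Therefore
$$\beta_{16m}\le\beta_m+4\eta+\frac{se^{60\ell_0}}{4m}.$$
Iterating from $m=t$ and using (3), we reach a rule of order $M/16$ with
$$\beta_{M/16}\le\frac14+4q\eta+\frac{se^{60\ell_0}}t\le\frac13.$$

**Step 4: the contradiction.** Run the experiment with $m=M/16$. By (5) and (6), $h^1$ is heavy and clean for 1 with probability at least $\frac23\cdot\frac34-\eta\ge\frac13$.

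By symmetry and averaging, there are an outcome $\mathbf w$ and a level $u$ such that
$$\sum_i\rho^i(F_i)\ge\frac M{3s},$$
where $F_i$ is the set of members of $\mathcal H_0$ of level $u$ that are clean for $i$. The tuple $(F_1,\dots,F_M)$ is scattered, so $w'=\frac1L\sum_iw^i\mathbf 1_{F_i}$ lies in $W$. But
$$\langle w',\mu\rangle\ge\frac M{3sL}\ge\frac t{3s}>1,$$
contrary to Lemma 8(1). $\square$

### A.3 THE AGNOSTIC TEACHING SET (THEOREM 1)

*Proof.* Put $m=\lambda(t/\epsilon)/\epsilon$ and $N=\lfloor2m\rfloor$. Note that $m\ge\log 2t\ge1000$. Suppose that every set of at most $B+K\lambda(K)$ points fails at $(P,\epsilon,N)$ for some $P$.

**Duality.** An *obstacle* is a distribution $P$ together with a map $f:\mathcal X^N\to\mathcal H$ such that:

- $f(S)$ is disjoint from $S$;
- $f(S)$ is empty or has $P$-mass at least $\epsilon$;
- $f(S)$ is nonempty with probability greater than $1/2$ over $S\sim P^N$.

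Let $\nu$ be the law of $f(S)$ conditioned on being nonempty. The *profile* of the obstacle is the vector $z_x=\Pr_{h\sim\nu}[x\in h]$.

By teachability, every distribution $Q$ has a $1/K$-net of size at most $B+K\lambda(K)$. This net fails for some $P$. Choosing $f(S)$ among its surviving hypotheses gives an obstacle whose profile satisfies $\langle Q,z\rangle<1/K$.

It follows that the convex hull of the profiles meets the open set $\{z:z_x<1/K\text{ for all }x\}$. Otherwise a separating hyperplane would give a distribution $Q$ with $\langle Q,z\rangle\ge1/K$ for every profile. Hence there is a finitely supported random obstacle for which $\pi=\mathbb E\nu$ is $K$-spread.

**Mixing obstacles.** Draw $t$ independent copies $(P_j,f_j)$, with associated laws $\nu_j$. Put
$$\bar P=\frac1t\sum_jP_j,\qquad T=T(\bar P,t/\epsilon),\qquad n=\lfloor tm\rfloor,\qquad a=\frac1t\sum_j\nu_j(\mathcal V(T)).$$
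We show that $\mathbb Ea\le1/10$.

Generate $S\sim\bar P^n$ as follows. Prepare an independent infinite i.i.d. stream from each $P_j$. Then, $n$ times, choose a stream uniformly and take its next point. Let $g_j$ be $f_j$ applied to the first $N$ points of stream $j$.

A *collision* occurs if some $g_j$ contains a point of $S$ taken from another stream. Averaged over the obstacles, $g_j$ contains any fixed point with probability at most $1/K$, and it is independent of the other streams and of the stream choices. So a collision has probability at most $tn/K\le1/t^2\le1/160$. With probability at least $19/20$ over the obstacles, its conditional probability is therefore at most $1/8$.

Fix such obstacles, and suppose that $a\ge1/20$.

- The number of $j$ with $\emptyset\ne g_j\in\mathcal V(T)$ is a sum of independent indicators with mean at least $t/40$. By Chebyshev's inequality, it exceeds $t/80$ except with probability at most $160/t\le1/8$.
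- The number of points taken from one stream has mean and variance at most $m$. It exceeds $N$ with probability at most $1/m\le1/1000$. So at most $t/80$ streams supply more than $N$ points, except with probability at most $1/8$.

With probability at least $5/8$, both events hold and there is no collision. Some nonempty $g_j$ is then disjoint from $T\cup S$, and $\bar P(g_j)\ge\epsilon/t$. This contradicts the success of $T$.

Thus $a<1/20$ with probability at least $19/20$, and $\mathbb Ea\le1/10$. Now draw $h_j\sim\nu_j$ independently. These hypotheses are i.i.d. from $\pi$, and $T$ misses an expected fraction $\mathbb Ea\le 1/10$ of them. Since $K\ge K_0$, this contradicts Theorem 3.

**The dimension.** Let $T$ now be the set obtained for $\epsilon=1/2$. Suppose that $\mathcal V(T)$ shatters a set of $2N$ points, and let $P$ be uniform on that set. Every sample of size $N$ leaves a hypothesis of risk at least $1/2$, so $T$ fails. Hence $\mathrm{VC}(\mathcal V(T))<2N\le8\lambda(2t)$. $\square$

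### A.4 LOWER BOUNDS (THEOREMS 4 AND 5)

If $\ell\ge40\log 2u$, then $8u\le2^{3\ell/40}$, and so
$$8u\,2^{\ell/20}e^{-(\ell-1)/6}\le2^{\ell/8}e^{-(\ell-1)/6}\le1/4. \tag{7}$$
Consequently, given a list of at most $8u2^{\ell/20}$ sets of mass at least $1/(6u)$, a sample of $\lfloor u\ell\rfloor$ points hits all of them with probability at least $3/4$.

**The construction.** Take a grid of *cells* with $R$ rows and $R'$ columns. The domain contains a separate block $X_c$ of $d$ points for each cell $c$. It also contains one point, called a *key*, for each set of at most $2r$ cells. The key *covers* these cells. Let $Y_c$ be the set of keys that cover $c$. The hypotheses are $\emptyset$ and
$$h_{c,\sigma}=\sigma\ \cup\bigcup_{c'\ne c\text{ in the row of }c}X_{c'}\ \cup\ Y_c\qquad(\sigma\subseteq X_c).$$
We call $h_{c,\sigma}\setminus Y_c$ the *block part*. A key covering $c$ hits every $h_{c,\sigma}$, and $B$ keys can cover any $2Br$ cells.

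Fix $P$ and $u$, and call a set *large* if its mass is at least $1/(2u)$. If $P(h_{c,\sigma})\ge1/u$, then $Y_c$ or the block part is large. We record two facts.

**(F1)** Since $\sum_cP(Y_c)\le2r$, at most $4ru$ cells have large $Y_c$.

**(F2)** In each row, choose a cell with a heaviest block and call it the *leader*. There is a list of at most $4u$ sets, each of mass at least $1/(6u)$, such that hitting them and covering all leaders eliminates every hypothesis with a large block part.

To prove (F2), consider the at most $2u$ rows whose blocks have a large union. If the leader's block holds at least a third of the row's mass, list that block. It is contained in the hypotheses of all other cells in the row. Otherwise, split the row's blocks into two groups that each hold at least a third of its mass, and list the two unions. Every hypothesis of the row contains one of them.

*Proof of Theorem 4.* Write $\ell=\lambda(u)$. In both parts, the teacher uses $B$ keys and first covers the $Br$ cells with the largest $P(Y_c)$. Every other cell has $P(Y_c)<2/B$. If one of these sets is large, then $u>B/4$, and so $r\le2^{\ell/20}$. By (F1), Nature has at most $4u2^{\ell/20}$ such sets to hit. The teacher can still cover $Br$ more cells.

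*Part 1.* Take $R=Br$ and $R'=2rR$, and let the teacher also cover the leaders. By (F2) and (7), the class is $(B,\lambda)$-teachable.

Now let $|T|<R$. Some row has no point of $T$ in its blocks. The keys in $T$ cover fewer than $R'$ cells, so some cell $c$ of that row is uncovered. All the hypotheses $h_{c,\sigma}$ survive, and they shatter $X_c$.

*Part 2.* Take $R'=1$, $R>2r\max\{B,B'\}$ and $d=\lfloor\lambda(r/2)/20\rfloor$. Let the teacher also cover the $Br$ cells with the heaviest blocks. Every other block has mass less than $1/r$. If one of them is large, then $u>r/2$, and so $2^d\le2^{\ell/20}$. At most $2u$ blocks are large, so the surviving hypotheses have at most $2u2^{\ell/20}$ large block parts. By (7), the class is $(B,\lambda)$-teachable.

Each point hits hypotheses of at most $2r$ cells. Hence any $B'$ points leave all the hypotheses of some cell, and these shatter its block. $\square$

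*Proof of Theorem 5.* Take $R=r$ and $R'=2r^2$, with $r$ and $d$ now free. As in part 1 above, every set of fewer than $r$ points leaves VC dimension at least $d$. Choose $r$ and $d$ larger than the budget and the dimension given by Theorem 1 for $(B,\lambda)$ and $\epsilon=1/2$. Then the class is not $(B,\lambda)$-teachable.

Fix $P$ and $u$, put $\ell=40\log 2u$, and draw $\lfloor u\ell\rfloor$ points. By (7), they hit the whole list in (F2) with probability at least $3/4$. By (F1) and (7), the expected number of cells whose set $Y_c$ is large and missed is at most
$$4ru\,e^{-(\ell-1)/2}\le r/4.$$
So with probability at least $3/4$, there are at most $r$ such cells.

Both events hold with probability at least $1/2$. One key then covers these cells together with the $r$ leaders, and it completes the sample to a $1/u$-net. $\square$
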